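# What Is a Dominated Probe Worth in Linear-Gaussian Offline-to-Online Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

A dominated probe is an action that has no chance of being optimal and is played only for its information. Chen (2026) uses such a probe to separate information-directed sampling (IDS) from Thompson sampling after a warm start, in a construction outside that paper's linear-Gaussian model. We ask how much any policy can gain from probes inside the model. In a $d$-dimensional Gaussian linear bandit, every policy can be converted into one that never probes, at the cost of $O(d\log(2d))$ rounds of worst-case regret, simultaneously for all parameters and horizons. This order is optimal. If the regret may also grow by a factor $1+\varepsilon\le2$, the optimal additive price is $\Theta(d\log(1+\min\{d,1/\varepsilon\}))$ rounds. Under a centred Gaussian prior, $N$ well-covering offline samples reduce the value of probes to a factor $1+O(N^{-1/4})$, uniformly in the horizon. Random transitions change the answer: in a two-stage instance of the same model, IDS has regret $O(\sqrt{\log T})$ and every probe-free policy has regret $\Omega(\sqrt T)$.

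## 1 Introduction

Thompson sampling (TS) plays only actions that might be optimal. IDS may also play an action that is known to be suboptimal, and this freedom is a standard explanation for its advantage (Russo and Van Roy, 2018). Chen (2026) develops that explanation for offline-to-online learning. A warm start leaves a rare mode unresolved, a dominated probe reveals it, and IDS beats TS by a factor that persists as the offline sample grows.

That probe is noiseless and has its own observation channel. The regret bounds in the same paper concern a linear-Gaussian model, where one feature vector determines both the reward of an action and the information it carries. We ask what probes are worth there. To separate their value from the other differences between IDS and TS, we compare all policies with all policies that never probe.

A probe is a convex combination of undominated actions, so a random undominated action earns the same mean reward. It does not give the same observation. When the signal is strong, playing $a/100$ can measure the reward of $a$ accurately, whereas playing $a$ with probability $1/100$ and $0$ otherwise usually measures nothing. The question is whether such savings can accumulate over time or over exponentially many actions.

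We make three contributions. (i) We determine the additive price of never probing, up to absolute constants, for every dimension $d$ and every multiplicative slack $\varepsilon\in[0,1]$:
$$K^\star(d,\varepsilon)=\Theta\big(d\log(1+\min\{d,1/\varepsilon\})\big).$$
It does not depend on the horizon, the number of actions or the noise level. (ii) We show that a well-covering warm start makes the relative Bayesian value of probes vanish. (iii) We give a polynomial separation between IDS and all probe-free policies in the known-dynamics Gaussian model, using random transitions.

## 2 Related Work

**Informative suboptimal actions.** The closest results are the separation of Chen (2026, Section 5) and two examples of Russo and Van Roy (2018). Their revealing action is the template for our Section 6. In their noiseless sparse linear example, convex combinations save order $d$ regret. We know of no earlier converse that applies to every policy. Lattimore and Szepesvári (2017) show that TS can miss the optimal coefficient of $\log T$ in linear bandits, and Kirschner et al. (2021) attain it with a version of IDS. Probes do not change that coefficient, by Jensen's inequality, but this says nothing about finite horizons. Zhu et al. (2026) bound the additive burn-in of TS under a Gaussian prior, relative to the minimax rate.

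**Rounding experimental designs.** Tracking an allocation action by action (Garivier and Kaufmann, 2016) has an overhead that grows with the number of actions. Allen-Zhu et al. (2017) round a design of mass $T$, known in advance, with relative spectral loss $O(\sqrt{d/T})$. This corresponds to $O(\varepsilon T+d/\varepsilon)$ additional samples. Our target is weaker, since we need only dominate the barycentres of the fractional designs. For this target we replace $d/\varepsilon$ by the optimal $d\log(1+\min\{d,1/\varepsilon\})$, and we do so online.

**Tools.** Comparing Gaussian linear experiments by their precision matrices goes back to Hansen and Torgersen (1974). Splitting Gaussian data is also standard (Leiner et al., 2021; Xiao et al., 2022). Our potential is in the spirit of the barriers of Batson et al. (2012) and Cohen et al. (2016). We also use volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023), bit-by-bit rounding (Lovász et al., 1986), and online vector balancing (Alweiss et al., 2021; Kulkarni et al., 2024).

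## 3 Setup

Let $\mathcal A\subset\mathbb R^d$ be finite. Playing $x\in\mathcal A$ returns $x^\top w$ plus independent $\mathcal N(0,1)$ noise, where $w\in\mathbb R^d$ is unknown. Other known noise levels reduce to this one by rescaling $w$. A policy may randomise and may use an offline dataset $\mathcal D_N$. Define
$$\Delta_w(x)=\max_{a\in\mathcal A}(a-x)^\top w,\qquad \operatorname{sp}(w)=\max_{x\in\mathcal A}\Delta_w(x),\qquad R_T(\pi,w)=\mathbb E_{\pi,w}\sum_{t=1}^T\Delta_w(x_t).$$
We write $\|x\|_M^2=x^\top Mx$. The letter $C$ denotes absolute constants that may change between occurrences.

**Dominated probes.** Let $\mathcal E$ be the set of vertices of $\operatorname{conv}\mathcal A$. A *probe* is an element of $\mathcal A\setminus\mathcal E$, and a policy is *probe-free* if it plays only vertices. Under a nondegenerate Gaussian posterior, the probes are exactly the actions with probability zero of being optimal. For each $x\in\mathcal A$, fix a distribution $q_x$ on at most $d+1$ vertices with mean $x$.

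**The price of never probing.** Let $K^\star(d,\varepsilon)$ be the infimum of those $K$ for which, for every finite $\mathcal A\subset\mathbb R^d$ and every policy $\pi$, some probe-free $\pi'$ satisfies
$$R_T(\pi',w)\le(1+\varepsilon)R_T(\pi,w)+K\operatorname{sp}(w)\qquad\text{for all }w\in\mathbb R^d,\ T\ge1.\tag{1}$$

**The Gaussian-prior model.** As in Chen (2026), this model adds the assumptions that all features have norm at most one and that $w\sim\mathcal N(0,\lambda^{-1}I)$ with $\lambda\ge1$. The rule $\mathrm{IDS}_\eta$ minimises $\Delta^2/(g+\eta)$ over distributions on actions, where $\Delta$ is posterior expected regret and $g$ is information gain about $w$.

## 4 The Price of Never Probing

We begin with an observation about IDS itself.

**Proposition 1 (IDS does not probe).** *In the Gaussian-prior bandit model, $\mathrm{IDS}_\eta$ is probe-free for every $\eta\ge0$.*

*Proof.* With posterior precision $\Lambda\succeq I$, the gain is $g(x)=\frac12\log(1+\|x\|^2_{\Lambda^{-1}})$. The function $r\mapsto\log(1+r^2)$ is strictly increasing and strictly convex on $[0,1]$, so $g$ is strictly convex on $\operatorname{conv}\mathcal A$. Replacing a probe $x$ by $q_x$ therefore raises the gain and leaves $\Delta>0$ unchanged. ∎

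This uses the one-step objective of IDS and the bound on the prior variance. The main theorem needs neither.

**Theorem 2 (Price of never probing).** *For all $d\ge1$ and $\varepsilon\in[0,1]$, with $1/0=\infty$,*
$$C^{-1}d\log\big(1+\min\{d,1/\varepsilon\}\big)\le K^\star(d,\varepsilon)\le Cd\log\big(1+\min\{d,1/\varepsilon\}\big).$$

The conversion uses $\pi$ as a black box, so it applies conditionally on $\mathcal D_N$. Integrating (1) over the posterior gives the following.

**Corollary 3 (Bayesian value of probes).** *For every prior, offline dataset and horizon, forbidding probes raises the optimal conditional Bayesian regret by at most $Cd\log(2d)\,\mathbb E[\operatorname{sp}(w)\mid\mathcal D_N]$.*

The proof of Theorem 2 reduces regret to a matrix covering problem, solves that problem in two regimes, and then reverses the reduction. Appendix A gives the details.

### 4.1 From Regret to Matrix Covering

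A *store of precision $S\succeq0$* is a random vector $Z\sim\mathcal N(Sw,S)$. An observation $y$ of action $a$ is deposited by replacing $(S,Z)$ with $(S+aa^\top,Z+ay)$. Observations can also be withdrawn.

**Lemma 4 (Withdrawal).** *If $xx^\top\preceq S$, a store of precision $S$ can be split, without knowing $w$, into an observation $y\sim\mathcal N(x^\top w,1)$ and an independent store of precision $S-xx^\top$.*

A *scheduler with credit $S_0$* is a randomised online rule that receives queries $x_1,x_2,\ldots\in\mathcal A$ and responds to each with a nonempty finite list of vertices to pull. It sees no rewards. The multiset $\mathcal P_T$ of its pulls through query $T$ must satisfy, almost surely,
$$S_0+\sum_{a\in\mathcal P_T}aa^\top\succeq\sum_{t\le T}x_tx_t^\top\qquad\text{for all }T.\tag{2}$$
For a fixed query sequence, let $\operatorname{cost}_T=\mathbb E\sum_{a\in\mathcal P_T}\Delta_w(a)$.

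**Proposition 5 (Transfer).** *Fix a policy $\pi$, a scheduler with credit $S_0$, and a store of precision $S_0$ that is independent of the offline data of $\pi$ given $w$. Then some probe-free $\pi'$ satisfies $R_T(\pi',w)\le\mathbb E_{\pi,w}[\operatorname{cost}_T(x_1,\dots,x_T)]$ for all $w$ and $T$.*

The policy $\pi'$ runs $\pi$ on withdrawn observations. These have exactly the right law, so they reveal nothing about the scheduler's random choices. The scheduler therefore faces an oblivious sequence even though $\pi$ is adaptive.

### 4.2 Two Schedulers

There are $2d$ vertices, possibly repeated, whose Gram matrix is $I$ in coordinates where every action has norm at most one (Appendix A.2). We call them the *spanner*. Pulling them supplies credit $I$ at cost at most $2d\operatorname{sp}(w)$. Throughout this subsection, actions have norm at most one.

For $L\ge21$ and $S\succ0$, define
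$$\Phi(S)=\log\det(I+LS^{-1}),\qquad Q=S^{-1}-(S+LI)^{-1}\succeq0.$$
The potential $\Phi$ is nonnegative and decreasing in the semidefinite order. Call $S$ *safe* if $\|a\|_{S^{-1}}^2\le1/10$ for every vertex $a$. A *top-up* pulls a vertex that violates this bound and adds $aa^\top$ to $S$.

**Lemma 6 (Potential).** *Each top-up lowers $\Phi$ by at least $1/21$. If $S$ is safe, then:*

*(a) $\Phi(S+aa^\top)\le\Phi(S)-\frac{10}{11}\|a\|_Q^2$ for every vertex $a$.*

*(b) If $z,z+\xi\in\operatorname{conv}\mathcal A$ and $W=z\xi^\top+\xi z^\top+\frac12\xi\xi^\top$, then $S+W\succeq\frac45S$ and*
$$\Phi(S+W)\le\Phi(S)-2z^\top Q\xi+\frac5{2L}\|z\|_Q^2\|\xi\|^2.$$

For mean-zero $\xi$, the drift in (b) is proportional to $\|z\|_Q^2$. By (a), an occasional extra pull cancels it.

**Proposition 7 (With slack).** *For $\varepsilon\in(0,1]$ and $s>0$, there is a scheduler with credit $sI$ such that*
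$$\operatorname{cost}_T\le(1+\varepsilon)\sum_{t\le T}\Delta_w(x_t)+21d\log\Big(1+\frac{21}{\varepsilon s}\Big)\operatorname{sp}(w).$$
*The last term can be omitted when $T\le s-10$.*

Without slack, the drift in (b) can accumulate indefinitely. The next lemma lets us replace almost all independent random choices by balanced ones.

**Lemma 8 (Self-normalised balancing).** *For each $\beta\in(0,1]$ there is an online algorithm with the following property. Given any fixed sequence of pairs $(v_t,z_t)$ in the unit ball of $\mathbb R^d$, it deterministically marks at most $Cd^{25}\beta^{-8}$ indices. It gives each other index a random sign $\sigma_t$ with $\mathbb E\sigma_t=0$, and*
$$\mathbb E\sup_t\|U_t^{-1/2}M_t\|_F^2\le\beta^2,\qquad U_t=I+\sum_{r\le t}v_rv_r^\top,\quad M_t=\sum_{r\le t,\ r\text{ unmarked}}\sigma_rv_rz_r^\top.$$

The marked indices are handled by the potential, which pays only the logarithm of their total variance.

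**Proposition 9 (Without slack).** *There is a scheduler with zero credit such that $\operatorname{cost}_T\le\sum_{t\le T}\Delta_w(x_t)+Cd\log(2d)\operatorname{sp}(w)$.*

Propositions 5 and 7, with $s=1$ and the spanner, give $K^\star\le22d\log(22/\varepsilon)$. Propositions 5 and 9 give $K^\star\le Cd\log(2d)$. This proves the upper bound of Theorem 2.

### 4.3 A Matching Lower Bound

A probe-free policy need not simulate $\pi$. Nevertheless, matching the regret of $\pi$ forces it to solve the covering problem. For a vector $\nu$ of counts on the nonzero vertices, write $A(\nu)=\sum_a\nu(a)aa^\top$ and $|\nu|=\sum_a\nu(a)$.

**Lemma 10 (Regret forces covering).** *Suppose $0$ is a vertex and some $w_0$ satisfies $a^\top w_0=-1$ for all other vertices $a$. Let $\mathcal L_1,\dots,\mathcal L_k$ be finite lists of actions. Let $X_i$ and $c_i$ be the sums of $xx^\top$ and $\Delta_{w_0}(x)$ over the first $i$ lists. For every $K>K^\star(d,\varepsilon)$, there are random nonnegative integer vectors $\nu_1\le\dots\le\nu_k$ with*
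$$A(\nu_i)\succeq X_i\ \text{ almost surely},\qquad\mathbb E|\nu_i|\le(1+\varepsilon)c_i+K.$$

We apply this to midpoints of edges of a product of two simplices. A parity obstruction forces about $d/i$ extra pulls for list $i$, and the harmonic sum gives the logarithm.

**Proposition 11 (Lower bound).** *For $\varepsilon\in[0,1]$, $K^\star(d,\varepsilon)\ge d$. If $d\ge3$, then also $K^\star(d,\varepsilon)\ge\frac m4\log(k+1)$, where $m=\lfloor d/3\rfloor$ and $k=\lfloor\min\{m,1/\varepsilon\}\rfloor$.*

This completes Theorem 2.

## 5 A Warm Start Removes the Advantage

An additive guarantee is weak when offline data has already made the regret small. In that regime, part of the offline data can serve as the scheduler's credit.

Work in the Gaussian-prior model. Let $\mathcal D_N$ consist of observations at fixed features $\phi_1,\dots,\phi_N$ with $G=\sum_i\phi_i\phi_i^\top\succ0$. Let $\kappa\ge1$ satisfy $a^\top(G/N)^{-1}a\le\kappa$ for every action. Write $\overline R_T$ for regret averaged over both $w$ and the offline responses.

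**Theorem 12 (Warm start).** *If $\gamma:=(d^3\kappa^2/N)^{1/4}\le1/3$, then for every policy $\pi$ there is a probe-free $\pi'$ with*
$$\overline R_T(\pi')\le(1+C\gamma)\,\overline R_T(\pi)\qquad\text{for all }T\ge1.$$

The proof is in Appendix B. At fixed dimension and coverage, probes cannot sustain a constant-factor advantage as $N\to\infty$, however the horizon grows. Any remaining gap between TS and the optimal policy can be closed by choosing differently among undominated actions.

## 6 Structural Separation: When Probes Matter

Now consider the $H$-stage model of Chen (2026), with known transitions and one Gaussian observation per stage. A policy is chosen at the start of each episode. It is a probe if its vector of expected features is not a vertex of the hull of all such vectors.

With deterministic transitions and a fixed initial state, an episode is a choice of path, and Proposition 7 extends directly. Keep one spanner and one store per stage, and top up whenever some stage is unsafe. Applying Lemma 6 to the sum of the $H$ potentials gives (1) with $K=22Hd\log(22/\varepsilon)$.

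With random transitions, a policy can have small mean features and large realised features. No bound of the form (1) then survives.

**Theorem 13 (Separation under random transitions).** *For each $T$, there is an instance with $H=2$, $d=1$, $\lambda=1$ and three deterministic policies such that, after $N$ offline observations at any fixed features,*
$$\overline R_T(\mathrm{IDS}_0)\le\sqrt{11\log(1+T)},\qquad\overline R_T(\pi')\ge\frac{\sqrt T}{3(N+2)}\quad\text{for every probe-free }\pi'.$$

The proof is in Appendix B. Compared with Chen's separation, this one holds inside the Gaussian model, is polynomial in $T$, and applies to every probe-free policy, including TS.

## 7 Conclusion

In Gaussian linear bandits, dominated probes are worth $\Theta(d\log(2d))$ rounds in the worst case, and a well-covering warm start removes their relative Bayesian advantage. Random transitions can make them worth polynomially more.

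The lower bound concerns guarantees that hold for all parameters and horizons at once. We have not determined whether the logarithm in Corollary 3 is needed for a single prior and horizon. We make no efficiency claim for the scheduler without slack. Finally, under a prior with restricted support, such as a sparse prior, a vertex may never be optimal. Our results do not remove such vertices.

## A Proofs from Section 4

### A.1 Withdrawal and transfer

*Proof of Lemma 4.* Let $S^+$ be the pseudoinverse. Since $xx^\top\preceq S$, the vector $x$ lies in the range of $S$ and $r=x^\top S^+x\le1$. With an independent $\zeta\sim\mathcal N(0,1)$, put
$$y=x^\top S^+Z+\sqrt{1-r}\,\zeta,\qquad Z'=Z-xy.$$
Then $y$ has mean $x^\top w$ and variance one, and $\operatorname{Cov}(Z,y)=x$. Hence $Z'$ has mean $(S-xx^\top)w$ and covariance $S-xx^\top$, and is uncorrelated with $y$. The pair is jointly Gaussian, so it is independent. ∎

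*Proof of Proposition 5.* When $\pi$ requests $x_t$, pass it to the scheduler, play the listed vertices, and deposit their observations. Then withdraw an observation of $x_t$, which (2) permits, and return it to $\pi$.

Fix $w$ and condition on all of the scheduler's randomness $\omega$. The pulls and the precision $S$ are then functions of the queries so far. By induction and Lemma 4, the store has law $\mathcal N(Sw,S)$ given the history of $\pi$, and each answer has conditional law $\mathcal N(x_t^\top w,1)$. Thus, for almost every $\omega$, the queries have the law they have when $\pi$ plays the real bandit. In particular, they are independent of $\omega$.

Each query causes at least one pull, so the first $T$ actions of $\pi'$ belong to $\mathcal P_T$. Gaps are nonnegative, and the bound follows. ∎

### A.2 The spanner and the potential

We recall the standard exchange argument for the spanner. Restrict to the span of $\mathcal A$, and choose vertices $b_1,\dots,b_{2d}$ maximising $\det B$, where $B=\sum_ib_ib_i^\top$. Replacing $b_i$ by a vertex $a$ multiplies the determinant by
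$$(1+\|a\|_{B^{-1}}^2)(1-\|b_i\|_{B^{-1}}^2)+(a^\top B^{-1}b_i)^2\le1.$$
Summing over $i$ gives $d+(d+1)\|a\|_{B^{-1}}^2\le2d$, so $\|a\|_{B^{-1}}\le1$. Now change coordinates so that $B=I$.

*Proof of Lemma 6.* Put $P_0=(S+LI)^{-1}\preceq I/L$ and $P_u=P_0+uQ$, so that $P_1=S^{-1}$.

*Step 1 (deposits).* The rank-one determinant identity gives
$$\Phi(S)-\Phi(S+aa^\top)=\log\frac{1+\|a\|_{P_1}^2}{1+\|a\|_{P_0}^2}.$$
For a top-up, this is at least $\log\frac{11/10}{22/21}=\log\frac{21}{20}\ge\frac1{21}$. It is always at least $\|a\|_Q^2/(1+\|a\|_{P_1}^2)$, which proves (a).

*Step 2 (a second-order bound).* By convexity, the safety bound holds on all of $\operatorname{conv}\mathcal A$. Hence
$$W=\tfrac12(\xi+2z)(\xi+2z)^\top-2zz^\top\succeq-\tfrac15S.$$
For $u\in[0,1]$ it follows that $P_u^{-1}+W\succeq S+W\succeq\frac45S$. Differentiating $\log\det(I+P_uW)$ in $u$ gives
$$\begin{aligned}\Phi(S)-\Phi(S+W)&=\int_0^1\operatorname{Tr}\big[QW-QW(P_u^{-1}+W)^{-1}W\big]\,du\\&\ge\operatorname{Tr}(QW)-\tfrac54\|Q^{1/2}WS^{-1/2}\|_F^2.\end{aligned}$$

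*Step 3 (cancellation).* Write $W=\xi(z+\xi/2)^\top+z\xi^\top$, and note that $z+\xi/2\in\operatorname{conv}\mathcal A$. We have $\|\xi\|_{S^{-1}}^2\le\|\xi\|_Q^2+\|\xi\|^2/L$ and $\|z\|_Q^2\le1/10$. Therefore
$$\|Q^{1/2}WS^{-1/2}\|_F^2\le\tfrac15\|\xi\|_Q^2+2\|z\|_Q^2\|\xi\|_{S^{-1}}^2\le\tfrac25\|\xi\|_Q^2+\tfrac2L\|z\|_Q^2\|\xi\|^2.$$
Since $\operatorname{Tr}(QW)=2z^\top Q\xi+\frac12\|\xi\|_Q^2$, the terms in $\|\xi\|_Q^2$ cancel and (b) follows. ∎

### A.3 The scheduler with slack

*Proof of Proposition 7.* Set $L=21/\varepsilon$ and start from $S=sI$. On query $x$, repeat the following until the query is finished.

1. Top up until $S$ is safe. This terminates because $\Phi\ge0$.
2. Draw $a\sim q_x$, pull it, and add $aa^\top$ to $S$.
3. Independently, with probability $1/(1+\varepsilon)$, subtract $xx^\top$ from $S$ and finish the query.

With $z=x$ and $\xi=a-x$, we have $aa^\top-xx^\top\succeq W$. By Lemma 6(b), $S$ stays positive definite, which proves (2).

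We also have $\mathbb E\xi=0$, $\mathbb E\|\xi\|^2\le1$ and $\mathbb E\|a\|_Q^2\ge\|x\|_Q^2$. By Lemma 6 and monotonicity of $\Phi$, the conditional expected change in $\Phi$ over steps 2 and 3 is at most
$$\frac{\|x\|_Q^2}{1+\varepsilon}\Big(\frac5{2L}-\frac{10\varepsilon}{11}\Big)\le0.$$
So $21\Phi(S)$ plus the number of top-ups is a nonnegative supermartingale. The expected total number of top-ups is at most $21\Phi(sI)=21d\log(1+L/s)$, and each costs at most $\operatorname{sp}(w)$.

The number of draws for query $x$ has mean $1+\varepsilon$ and is independent of their values. Each has mean gap $\Delta_w(x)$. This proves the cost bound. If $T\le s-10$, then $S\succeq10I$ throughout the first $T$ queries, so no top-up occurs. ∎

### A.4 Self-normalised balancing

We use the following theorem of Kulkarni, Reis and Rothvoss (2024). There is an absolute constant $c_0$ such that, for all $D$ and $n$, some randomised online algorithm assigns signs $\sigma_t$ to any fixed sequence $u_1,\dots,u_n$ in the unit ball of $\mathbb R^D$ so that
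$$\mathbb E\exp\Big(\big\langle h,\textstyle\sum_{r\le t}\sigma_ru_r\big\rangle^2/c_0^2\Big)\le2\qquad\text{for all }t\le n,\ \|h\|=1.$$
Applying Jensen's inequality in each coordinate gives
$$\mathbb E\max_{t\le n}\Big\|\sum_{r\le t}\sigma_ru_r\Big\|^2\le c_0^2D\log(2n).\tag{3}$$
Multiplying all signs by one independent fair sign preserves (3) and gives each sign mean zero. Shorter sequences can be padded with zeros.

*Proof of Lemma 8.*

*Step 1 (layers).* Let $\ell_t=\|v_t\|_{U_{t-1}^{-1}}^2\le1$. By Sherman–Morrison and Cauchy–Schwarz,
$$\operatorname{Tr}U_{t-1}^{-1}-\operatorname{Tr}U_t^{-1}=\frac{\|U_{t-1}^{-1}v_t\|^2}{1+\ell_t}\ge\frac{\ell_t^2}2.$$
Hence $\sum_t\ell_t^2\le2d$. For an integer $J$ chosen below, mark the indices with $\ell_t>4^{-J}$. There are at most $2d\,16^J$ of them. For $j\ge J$, layer $j$ consists of the indices with $4^{-j-1}<\ell_t\le4^{-j}$. It has at most $n_j=2d\,16^{j+1}$ elements. Indices with $v_t=0$ receive fair signs.

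*Step 2 (epochs).* Fix $j$ and let $G_t=U_{t-1}^{-1}+4^{-j}I$. These matrices decrease in $t$ and lie between $4^{-j}I$ and $2I$. Divide layer $j$ into epochs: one that starts at index $r$ lasts while $\det G_t\ge\frac12\det G_r$. There are at most $1+d(2j+1)\le2d(j+1)$ epochs.

Within an epoch, $G_t\preceq G_r$ and the determinant condition imply $G_r\preceq2G_t$. So $\|v_t\|_{G_r}^2\le4^{1-j}$, and the matrix
$$u_t=2^{j-1}G_r^{1/2}v_tz_t^\top$$
has Frobenius norm at most one. Sign these matrices with a fresh copy of the algorithm in (3), taking $D=d^2$ and $n=n_j$. Layers and epochs depend only on the input, so each copy receives a fixed sequence.

*Step 3 (summation).* For every $t\ge r$ we have $U_t^{-1}\preceq G_r$. The contribution of an epoch to $U_t^{-1/2}M_t$ therefore has norm at most $2^{1-j}$ times the largest norm of its signed prefix sums. Minkowski's inequality gives
$$\Big(\mathbb E\sup_t\|U_t^{-1/2}M_t\|_F^2\Big)^{1/2}\le\sum_{j\ge J}2d(j+1)\,2^{1-j}c_0d\sqrt{\log(2n_j)}\le Cd^32^{-J/2}.$$
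Take the least $J\ge0$ that makes the right side at most $\beta$. Then $2d\,16^J\le Cd^{25}\beta^{-8}$. ∎

### A.5 The scheduler without slack

*Proof of Proposition 9.* For each level $b\ge1$, run an independent copy of Lemma 8 with $\beta_b=1/(2b^2)$.

*Step 1 (rounding a query).* We move from $x_t$ to a vertex through moves $z\mapsto z+\xi$ inside $\operatorname{conv}\mathcal A$. The initial move replaces $q_{x_t}$ by the empirical distribution $p$ of $2^t$ independent draws, and $x_t$ by the mean of $p$. It has $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le2^{-t}$.

Next process levels $b=t,\dots,1$. At level $b$, the distribution $p$ has weights in $2^{-b}\mathbb Z$ and mean $z$. An even number of vertices have $2^bp(a)$ odd. Split them by a fixed rule into equal halves $O_+$ and $O_-$, and put
$$v=2^{-b}\Big(\sum_{a\in O_+}a-\sum_{a\in O_-}a\Big),\qquad\|v\|\le\min\{1,(d+1)2^{-b}\}.$$
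Give $(v,z)$ to copy $b$. If it is marked, draw a fresh fair sign $\sigma$. Otherwise use the sign supplied by that copy. Replace $p$ by $p+\sigma2^{-b}(\mathbf 1_{O_+}-\mathbf 1_{O_-})$, which is a distribution with weights in $2^{1-b}\mathbb Z$. This move has $\xi=\sigma v$. After level 1, $p$ is a point mass at a vertex $a_t$, which we pull.

The entire input to level $b$ is determined by the queries, the initial moves and the randomness at levels above $b$. Conditional on these, Lemma 8 applies at level $b$, and every sign at that level has mean zero. Therefore $\mathbb Ea_t=x_t$, and these pulls have total expected gap $\sum_{t\le T}\Delta_w(x_t)$. It remains to ensure (2) with $Cd\log(2d)$ further pulls in expectation.

*Step 2 (independent moves).* Call initial moves and marked moves *free*. Given the past, each has mean zero. The sum of their conditional second moments is at most
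$$1+\sum_{b\ge1}Cd^{25}(2b^2)^8(d+1)^24^{-b}\le Cd^{27}=:L,$$
where we take $L\ge21$.

Pull the spanner and start an auxiliary matrix at $S=I$. Before each free move, top up until $S$ is safe. After the move, add the matrix $W$ of Lemma 6(b) to $S$. Then $S$ stays positive definite. Since $\|z\|_Q^2\le1/10$, the conditional drifts of $\Phi$ over all free moves sum to at most $1/4$. The expected number of top-ups is thus at most
$$21\big(d\log(1+L)+\tfrac14\big)\le Cd\log(2d).$$

*Step 3 (balanced moves).* The matrix $a_ta_t^\top-x_tx_t^\top$ is the sum of $z\xi^\top+\xi z^\top+\xi\xi^\top$ over the moves for query $t$. Each free move leaves $\frac12\xi\xi^\top$ outside $S$. After any query, the Gram matrix of the pulls minus that of the queries is therefore at least
$$S+\sum_b\big[\tfrac12(U_b-I)+M_b+M_b^\top\big],\tag{4}$$
where $U_b$ and $M_b$ are the current matrices of copy $b$.

Let $Y_b$ be the supremum over time of $\|U_b^{-1/2}M_b\|_F$. For a unit vector $h$,
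$$2|h^\top M_bh|\le2\|h\|_{U_b}Y_b\le\beta_b\|h\|_{U_b}^2+Y_b^2/\beta_b.$$
Because $\beta_b\le1/2$ and $U_b\succeq I$, the matrix (4) is always at least $-\Gamma I$, where
$$\Gamma=\sum_b(\beta_b+Y_b^2/\beta_b),\qquad\mathbb E\Gamma\le\sum_bb^{-2}<2.$$
At the end of each query, pull additional copies of the spanner until (2) holds, without adding them to $S$. At most $\lceil\Gamma\rceil$ copies are ever needed, which is at most $6d$ pulls in expectation. ∎

### A.6 The lower bound

*Proof of Lemma 10.* We use a change of measure in the style of Lai and Robbins (1985). Let $T_0=0$ and $T_i=\lceil\exp(n^i)\rceil$ for $1\le i\le k$. All asymptotics are as $n\to\infty$ with the instance fixed.

*Step 1 (a policy to be matched).* In block $(T_{i-1},T_i]$, the policy $\pi_n$ first plays $\mathcal L_i$. It tests whether every observation from the first $i$ lists satisfies $|y-x^\top w_0|\le(\log T_i)^{1/4}$. If so, it plays $0$ for the rest of the block. Otherwise it plays each vertex $\lceil\log^2T_i\rceil$ times and commits to the best of these sample means for the rest of the block. If all nonzero vertex gaps are at least one, a Gaussian tail bound shows that this fallback has regret $O(\operatorname{sp}(w)\log^2T_i)$.

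Under $w_0$, test $i$ fails with probability $O(e^{-\sqrt{\log T_i}/2})$. Hence $R_{T_i}(\pi_n,w_0)=c_i+o(1)$. Let $\pi_n'$ be a probe-free policy satisfying (1) for $\pi_n$, and let $\nu_i^n$ count its pulls of nonzero vertices by time $T_i$. Since $\operatorname{sp}(w_0)=1$,
$$\mathbb E_{w_0}|\nu_i^n|=R_{T_i}(\pi_n',w_0)\le(1+\varepsilon)c_i+K+o(1).\tag{5}$$

*Step 2 (an alternative parameter).* Fix $i$ and a count vector $\nu$ with $A(\nu)\not\succeq X_i$. Choose $h$ with
$$h^\top X_ih=1>h^\top A(\nu)h=:\theta.$$
After changing its sign if necessary, $a^\top h>0$ for some vertex $a$. Put $w=w_0+\sqrt{2\log T_i}\,h$. For large $n$, action $0$ is suboptimal under $w$, all nonzero vertex gaps are at least one, and $\operatorname{sp}(w)=O(\sqrt{\log T_i})$.

Under $w$, test $i$ passes with probability at most
$$\prod_x\exp\Big(-\tfrac12\big(\sqrt{2\log T_i}\,|x^\top h|-(\log T_i)^{1/4}\big)_+^2\Big)=T_i^{-1+o(1)},$$
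where the product is over the first $i$ lists. Also $T_{i-1}\le T_i^{o(1)}$. Thus $R_{T_i}(\pi_n,w)\le T_i^{o(1)}$, and by (1) the same holds for $\pi_n'$. On the event $F=\{\nu_i^n=\nu\}$, that policy plays $0$ exactly $T_i-|\nu|$ times. Therefore $\mathbb P_w(F)\le T_i^{-1+o(1)}$.

*Step 3 (change of measure).* With $\mathbb P_{w_0}$-probability $1-o(1)$, the noise in each of the first $|\nu|$ pulls of nonzero vertices has magnitude at most $(\log T_i)^{1/4}$. On the intersection of this event with $F$, the log-likelihood ratio of $w_0$ to $w$ through time $T_i$ is $\theta\log T_i+O((\log T_i)^{3/4})$. Hence
$$\mathbb P_{w_0}(F)\le o(1)+T_i^{\theta-1+o(1)}\longrightarrow0.$$

By (5), the laws of $(\nu_1^n,\dots,\nu_k^n)$ under $w_0$ are tight on a countable discrete set. Any subsequential limit is coordinatewise nondecreasing in $i$ and gives zero mass to each violating count vector. It satisfies the expectation bounds by Fatou's lemma. ∎

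*Proof of Proposition 11.* Let $K>K^\star(d,\varepsilon)$.

*Step 1 (the linear term).* Take vertices $0,e_1,\dots,e_d$, parameter $w_0=-\sum_ie_i$, and one list of probes $\delta e_1,\dots,\delta e_d$ with $0<\delta<1$. Covering $\delta^2I$ requires a pull of every $e_i$. Lemma 10 gives $d\le2d\delta+K$. Letting $\delta\downarrow0$ shows that $K\ge d$.

*Step 2 (parity).* Take orthonormal vectors $e_1,\dots,e_k,f_1,\dots,f_{2m}$ in $\mathbb R^d$. The vertices are $0$ and all $e_i+f_r$, and $w_0=-\sum_ie_i$. The list $\mathcal L_i$ consists of the $m$ probes
$$e_i+\tfrac12(f_{2l-1}+f_{2l}),\qquad l=1,\dots,m.$$
Thus $c_i=im$. Let $\nu_1,\dots,\nu_k$ be given by Lemma 10.

Fix $i$. Put $n_r=\nu_i(e_i+f_r)$ and $\sigma_r=\operatorname{sign}(2n_r-1)$. For $b>0$, let $h=e_i-b\sum_r\sigma_rf_r$. Then
$$h^\top A(\nu_i)h=\sum_rn_r-2b\sum_rn_r\sigma_r+b^2|\nu_i|,\qquad h^\top X_ih\ge m-b\sum_r\sigma_r.$$
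The inequality keeps only $\mathcal L_i$ and uses $(1-u)^2\ge1-2u$. Each $n_r$ is an integer, so $|2n_r-1|\ge1$. The covering condition now gives
$$\sum_rn_r-m\ge b\sum_r|2n_r-1|-b^2|\nu_i|\ge2mb-b^2|\nu_i|.$$
Since $X_i\ne0$, we have $|\nu_i|\ge1$. Taking $b=m/|\nu_i|$ yields $\sum_rn_r\ge m+m^2/|\nu_i|$.

*Step 3 (harmonic sum).* Counts are nondecreasing, and $\mathbb E|\nu_i|\le2im+K$. Summing over $i$ and applying Jensen's inequality,
$$(1+\varepsilon)km+K\ge\mathbb E|\nu_k|\ge km+\sum_{i=1}^k\frac{m^2}{2im+K}.$$
Put $u=K/m$. Since $\varepsilon k\le1$,
$$1+u\ge\sum_{i=1}^k\frac1{2i+u}\ge\frac12\log\frac{2k+2+u}{2+u}\ge\frac12\log(k+1)-\frac u4.$$
Step 1 gives $u\ge3$, so $2u\ge1+\frac54u\ge\frac12\log(k+1)$. ∎

## B Proofs from Sections 5 and 6

### B.1 A lower bound on Bayesian regret

**Lemma 14.** *In the Gaussian-prior bandit model, suppose the offline features and the first $T$ online features of a policy always have total Gram matrix at most $nI$. Then*
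$$\overline R_T\ge\frac{T}{4(1+n)}\,\mathbb E\operatorname{sp}(w).$$

*Proof.* By Lemma 4, the whole interaction can be generated from one store $Z\sim\mathcal N(nw,nI)$ and independent randomness. Let $f(w)=\max_aa^\top w$ and $\mu=\mathbb E[w\mid Z]$. The expected reward in each round is at most $\mathbb Ef(\mu)$. The vector $\mu$ has the law of $\sqrt{n/(\lambda+n)}\,w$, and $f$ is positively homogeneous. So each round has regret at least
$$\Big(1-\sqrt{\tfrac n{\lambda+n}}\Big)\mathbb Ef(w)\ge\frac{\mathbb Ef(w)}{2(1+n)}.$$
Finally, $\operatorname{sp}(w)=f(w)+f(-w)$ gives $\mathbb Ef(w)=\frac12\mathbb E\operatorname{sp}(w)$. ∎

### B.2 Proof of Theorem 12

Set $\varepsilon=\gamma$, $\delta=\gamma/d$ and $c=\sqrt{1-\delta}$.

*Step 1 (splitting the offline data).* Using independent standard normals $\zeta_i$, split each offline response $y_i$ into
$$y_i'=cy_i+\sqrt\delta\,\zeta_i,\qquad y_i''=\sqrt\delta\,y_i-c\zeta_i.$$
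Given $w$, these are independent and have variance one. The vector $\sqrt\delta\sum_i\phi_iy_i''$ is a store of precision $\delta G$. In coordinates where $\kappa G/N=I$, all actions have norm at most one and this precision is $sI$, where
$$s=\delta N/\kappa=d^2\kappa/\gamma^3\in[27,N].$$

Let $\tilde\pi$ run $\pi$ on the offline responses $y_i'$, and replace every online response $y$ by $cy+\sqrt\delta\,\zeta$ with fresh noise. Then $\pi$ faces exactly the model with parameter $cw$. We have $\Delta_w=\Delta_{cw}/c$, and the density of $cw$ is at most $c^{-d}$ times the prior density. Hence
$$\overline R_T(\tilde\pi)\le c^{-d-1}\overline R_T(\pi)\le(1-\gamma)^{-1}\overline R_T(\pi).$$

*Step 2 (removing the probes).* Apply Propositions 5 and 7 to $\tilde\pi$. The resulting probe-free policy satisfies
$$\overline R_T(\pi')\le\frac{1+\gamma}{1-\gamma}\,\overline R_T(\pi)+\mathbf 1\{T>s/2\}\,\frac{441d}{\gamma s}\,\mathbb E\operatorname{sp}(w).$$
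If $T>s/2$, Lemma 14 with $n=N+T$, applied in the original coordinates, gives
$$\mathbb E\operatorname{sp}(w)\le\frac{4(1+N+T)}T\,\overline R_T(\pi)\le\frac{20N}s\,\overline R_T(\pi).$$
Since $dN/(\gamma s^2)=\gamma$, the additive term is at most $C\gamma\overline R_T(\pi)$. ∎

### B.3 Proof of Theorem 13

Put $\rho=T^{-1/2}$. Stage 1 has three actions, all with feature zero, and each stage-2 state has one action. Two of the initial actions lead to states with features $\rho$ and $-\rho$. The third leads to states with features $1$ and $-1$ with equal probability. Writing $w\sim\mathcal N(0,1)$ for the stage-2 parameter, the three values are $\rho w$, $-\rho w$ and $0$. The third policy is a probe, and it is strictly suboptimal whenever $w\ne0$.

*Part (i): probe-free policies.* Such a policy plays the bandit $\{\pm\rho\}$, and its total precision is at most $N+T\rho^2=N+1$. Since $\mathbb E\operatorname{sp}(w)=2\rho\sqrt{2/\pi}$, Lemma 14 gives regret at least $\sqrt T/(3(N+2))$.

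*Part (ii): IDS.* Let the posterior be $\mathcal N(\mu,\tau^2)$, where $\tau\le1$. Put $u=|\mu|/\tau$, and let $\varphi$ be the standard normal density. The greedy policy and the probe have expected regrets
$$\Delta_G=\rho(\mathbb E|w|-|\mu|)\le2\rho\tau\varphi(u),\qquad\Delta_P=\rho\,\mathbb E|w|\le\rho\tau(1+u).$$
The probe has information gain $\frac12\log(1+\tau^2)\ge\tau^2/4$.

Consider probing with probability $\Delta_G/\Delta_P\le1$ and acting greedily otherwise. This mixture has regret at most $2\Delta_G$, so its information ratio is at most
$$\frac{16\Delta_G\Delta_P}{\tau^2}\le32\rho^2(1+u)\varphi(u)\le22\rho^2.$$
The ratio of $\mathrm{IDS}_0$ is no larger. Its expected gains sum to $I(w;\text{online data}\mid\mathcal D_N)\le\frac12\log(1+T)$. By Cauchy–Schwarz,
$$\overline R_T(\mathrm{IDS}_0)\le\sqrt{T\cdot22\rho^2\cdot\tfrac12\log(1+T)}=\sqrt{11\log(1+T)}.\qquad∎$$
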